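# A Short Complexity Proof for the Greedy Optimization of Bivariate Data Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data grid partitions each of two input variables into intervals or groups of values. The greedy bottom-up heuristic optimizes a grid by repeatedly performing the best merge of two parts. Boullé's complexity theorem states that, for $N$ instances and an additive criterion, the heuristic can be implemented with $O(N)$ memory. The time is $O(N\log N)$ for numerical variables, and $O(N\sqrt N\log N)$ when categorical variables with at most $\sqrt N$ initial groups are allowed. This paper gives a short proof of the theorem in its original cost model, where hashing, exact arithmetic and the handling of one term of the criterion take constant time. A single update rule and three counting lemmas cover all types of variables, with no enumeration of cell patterns. The proof also repairs one step of the original analysis.

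## 1 Introduction

Data grid models [Bou08] measure how much two input variables, taken together, tell about an output variable. A numerical variable is cut into intervals, a categorical variable is divided into groups of values, and the product of the two partitions distributes the $N$ instances among cells. A criterion assigns a cost to each grid. The main tool for finding a grid of low cost is the greedy bottom-up merge heuristic, recalled in Algorithm 1.

**Algorithm 1** Greedy bottom-up merge heuristic (GBUM)

```
Require: an initial grid M
1: while some merge of two parts lowers the cost of M do
2:    perform a merge that lowers it most (ties are broken arbitrarily)
```

For two numerical variables, a direct implementation takes $O(N^4)$ time. The main theoretical result of [Bou08, Chapter 2, Sections 4.5 and 7.2] reduces this to $O(N\log N)$ for additive criteria. It also gives $O(N\sqrt N\log N)$ when one or both variables are categorical and each categorical variable starts from at most $\sqrt N$ groups. The memory is $O(N)$ in all cases. The difficulty is that merging two parts of one variable may alter the value of every merge of the other.

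### 1.1 Our contribution

We prove these bounds for every additive criterion and every such initial grid, in the same unit-cost model, which section 2.3 makes explicit.

For numerical variables, the original analysis uses five subroutines, four propositions and five lemmas. It classifies the sixteen occupancy patterns of a $2\times2$ block of cells and studies the transitions between them. Four further propositions treat categorical variables.

Two changes shorten the argument. First, all updates of cells go through one subroutine, which overwrites one cell and treats the two variables alike. Second, we count pairs of neighboring objects, and use the fact that such a pair lasts until one of its members disappears. Applied to intervals, this bounds the work spent on new candidate merges. Applied to non-empty cells, it bounds the number of priority queue operations and replaces the study of patterns. The types of the variables enter the bounds only through the number of neighbors of a part.

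Section 2 defines the problem and section 3 the data structure. Section 4 contains the implementation and the proof. Section 5, on which the proof does not depend, returns to the original analysis, and section 6 gives a summary.

### 1.2 Related work

Several ingredients come from [Bou08]: the hashed storage of non-empty cells, the decomposition of the cost of a merge, the priority queue per variable, and the incremental update of the other variable's merges. So do the doubling argument of Lemma 1 and the idea of paying for queue updates with collisions of cells. We prove everything that we use.

Merging the smaller set into the larger is a classical technique [AHU74], also used for graph contraction [HIK+17] and agglomerative clustering [DEL+21]. Lemma 2 adapts the charging argument by which Chiba and Nishizeki [CN85] bound the sum, over the edges of a sparse graph, of the smaller degree of the endpoints.

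Later applications of data grids, such as [Bou15, GGBC15], outline the algorithm and refer to earlier work for its complexity. Our comparison is with [Bou08], the only detailed analysis known to us. We have not consulted the full text of the related publications [Bou09, Bou11].

## 2 Additive criteria for data grids

This section defines the grids and their cost, and states the computational model.

### 2.1 Grids and candidate merges

**Definition 1.** *A data grid consists of a partition of each of two variables $X_1,X_2$ into parts: at most $N$ intervals for a numerical variable, and at most $\sqrt N$ groups of values for a categorical variable. A cell is the set $P\cap R$ of the instances that lie in a part $P$ of one variable and in a part $R$ of the other.*

The bound $\sqrt N$ is the constraint imposed in [Bou08, Chapter 2, Definition 5].

**Definition 2.** *Two distinct parts of the same variable are neighbors if they are consecutive intervals, or if they are any two groups of values. A candidate is an unordered pair of neighbors. A merge replaces the two parts of a candidate by their union.*

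**Notations.**

- $N\ge2$: number of instances,
- $I_1,I_2$: numbers of parts of $X_1$ and $X_2$,
- $|P|$: size of the part $P$, that is, its number of instances,
- $d$: equal to $2$ if both variables are numerical, and to $\max(2,\sqrt N)$ otherwise.

A part has at most $d$ neighbors. Each variable has at most $N$ candidates at any time, and any sequence of merges has length less than $2N$.

### 2.2 Cost of a merge

**Definition 3.** *A criterion is additive if the cost of a grid $M$ has the form*
$$c(M)=g(I_1,I_2)+\sum_{\text{parts }P}c^{(P)}(P)+\sum_{\text{cells }C}c^{(C)}(C),\tag{1}$$
*where $c^{(P)}(P)$ depends only on the part $P$, and $c^{(C)}$ is a function on sets of instances with $c^{(C)}(\emptyset)=0$.*

The function $g$ collects the grid term and the two variable terms of [Bou08]. For disjoint sets of instances $C$ and $C'$, let
$$\delta(C,C')=c^{(C)}(C\cup C')-c^{(C)}(C)-c^{(C)}(C').$$
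This quantity is zero whenever $C$ or $C'$ is empty. The *key* of a candidate $\{P,Q\}$ is
$$k(P,Q)=c^{(P)}(P\cup Q)-c^{(P)}(P)-c^{(P)}(Q)+\sum_R\delta(P\cap R,\,Q\cap R),\tag{2}$$
where $R$ ranges over the parts of the other variable. Comparing formula 1 before and after a merge gives the following.

*Property 1.* Merging the neighbors $P,Q$ of $X_1$ changes the cost by $k(P,Q)+g(I_1-1,I_2)-g(I_1,I_2)$. The symmetric formula holds for $X_2$.

The contribution of $g$ is the same for all candidates of one variable. To find a best merge, it is therefore enough to know a candidate of smallest key for each variable.

### 2.3 Computational model

We use the following conventions, on which the analysis of [Bou08] also rests.

- A part or a set of instances is represented by its *features*, which occupy $O(1)$ memory. The usual features are the frequencies of a fixed number of output values. The features of a disjoint union are obtained in $O(1)$ time from those of its two members.
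- Each term of formula 1 is evaluated in $O(1)$ time, from $I_1,I_2$ or from the features. Arithmetic operations and comparisons are exact and take $O(1)$ time.
- A hash table uses linear memory and $O(1)$ time per operation.

If the last convention is realized by universal hashing [CW79], the time bounds hold in expectation for every input.

## 3 Algorithmic structure

The structure has three components.

- A **table** $T$ is indexed by one part of each variable, with $T[P,R]$ and $T[R,P]$ denoting the same entry. Its entries are disjoint sets of instances. Only the non-empty entries are stored, by their features, in a hash table.
- Each **part** stores its features, its size, the list of its non-empty entries and the list of its candidates.
- Each **candidate** $\{P,Q\}$ stores a number $s(P,Q)$ and its position in a binary heap. There is one heap per variable, ordered by key.

A candidate may be *marked*, and the marked candidates are kept in a list without repetition. All lists are doubly linked, with cross pointers, so that an element is inserted or removed in $O(1)$ time.

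We maintain the invariant
$$s(P,Q)=\sum_R\delta\bigl(T[P,R],T[Q,R]\bigr)\qquad\text{for every candidate }\{P,Q\}.\tag{3}$$
The structure *represents* a grid when formula 3 holds, $T[P,R]=P\cap R$ for all $P,R$, and the heaps hold the keys of formula 2. Under the first two conditions, $k(P,Q)$ is computed from $s(P,Q)$ in $O(1)$ time.

The entries of the table are modified only by Algorithm 2, which does not touch the heaps.

**Algorithm 2** Subroutine: Write$(P,R,C)$

```
1: for all neighbors P' of P do
2:    add δ(C, T[P',R]) − δ(T[P,R], T[P',R]) to s(P,P'); mark {P,P'}
3: for all neighbors R' of R do
4:    add δ(C, T[P,R']) − δ(T[P,R], T[P,R']) to s(R,R'); mark {R,R'}
5: T[P,R] ← C
```

Lines 2 and 4 correct exactly the terms of formula 3 in which $T[P,R]$ occurs. This gives the next property.

*Property 2.* Write preserves formula 3, takes $O(d)$ time and marks at most $2d$ candidates.

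## 4 Implementation of the greedy heuristic

We build the structure in section 4.1 and update it in section 4.2. The operations are counted in section 4.3, and the theorem follows in section 4.4.

### 4.1 Initialization

Create the parts and candidates of the initial grid, with an empty table and all numbers $s$ equal to zero. Formula 3 then holds. For each instance $x$, locate its parts $P,R$ in $O(\log N)$ time, add $x$ to their features and sizes, and call Write$(P,R,T[P,R]\cup\{x\})$. Finally compute the keys, build the heaps and clear the marks.

The structure now represents the initial grid. The time spent is $O(N\log N+dN)$.

### 4.2 Completion of a merge

By Property 1, the tops of the heaps give a best merge and its cost variation in $O(1)$ time. Algorithm 3 performs the merge. The smaller part is *deleted*, while the larger one grows and keeps its identity.

**Algorithm 3** Subroutine: Merge$(P,Q)$

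```
Require: P and Q are neighbors and |P| ≤ |Q|
1: while P has a non-empty entry T[P,R] do
2:    C ← T[P,R];  Write(P,R,∅);  Write(Q,R, T[Q,R] ∪ C)
3: Q ← Q ∪ P; delete P; remove its candidates from all lists and the heap
4: if P was an interval lying between Q and another interval P' then
5:    create the candidate {P',Q}; compute s(P',Q) from formula 3 by
      scanning the non-empty entries of the smaller of P' and Q
6: for all candidates that are marked or contain Q do
7:    unmark the candidate and compute its key
8:    if the candidate is new or its key has changed, update its heap
```

**Proposition 1.** *If the structure represents a grid before Algorithm 3, it represents the merged grid afterwards.*

*Proof.* Lines 1–2 preserve formula 3 by Property 2. They empty the entries of $P$ and leave $(P\cup Q)\cap R$ in each $T[Q,R]$. Deleting $P$ thus removes only zero terms from the sums of the other variable.

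The only pair that can become a candidate is the one in line 5. Its sum is computed correctly, because the terms skipped by the scan have an empty argument.

Lastly, the key of an existing candidate can change only if its number $s$ or one of its parts changes. The candidate is then marked or contains $Q$, so lines 6–8 restore the heaps. □

### 4.3 Number of operations

The three lemmas below hold for any sequence of merges, greedy or not. Extending the sequence only adds work, so we assume that it continues until each variable has a single part.

For a deleted part $P$, let $w(P)$ be its size at the time of its deletion. Let $W$ be the sum of $w(P)$ over all deleted parts.

**Lemma 1.** $W\le 2N\log_2N$.

*Proof.* Fix an instance and a variable. Whenever the part containing the instance is deleted, the instance passes into a part at least twice as large. This happens at most $\log_2N$ times. Summing over the $N$ instances and the two variables gives the bound. □

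**Lemma 2.** *The scans of line 5 visit at most $2W$ entries in total.*

*Proof.* A pair of intervals $\{A,B\}$ is scanned only when its members become neighbors. They then remain neighbors until one of them, say $A$, is deleted. Charge the scan to $A$. Since parts only grow, the scan visits at most $\min(|A|,|B|)\le w(A)$ entries. When $A$ is deleted it has at most two neighbors, so it is charged at most twice. □

**Lemma 3.** *The merges perform $O(dN)$ heap operations in total.*

*Proof.* In Merge$(P,Q)$, the candidates containing $P$ or $Q$ account for at most $2d$ operations, hence for at most $4dN$ over all merges. The remaining candidates of the same variable keep their keys. We have to count the key changes for candidates of the other variable.

Consider the successive grids, ignoring the intermediate states of the table. Recall that a cell is a set of instances. A non-empty cell therefore survives a merge unchanged unless it is united with another non-empty cell, an event that we call a *collision*. Each collision lowers the number of non-empty cells by one, so there are fewer than $N$ collisions.

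A *contact across* a candidate $\{R,R'\}$, of either variable, is an unordered pair of non-empty cells of the form $\{A\cap R,\,A\cap R'\}$. A cell belongs to at most $2d$ contacts of a grid.

A contact survives any merge in which neither of its cells collides. Indeed, the two cells remain distinct cells, and they still share a part of one variable. Their parts of the other variable must then be distinct. These parts are still neighbors, since a merge sends neighbors to parts that are neighbors or equal.

Each collision involves two cells, so at most $4dN$ contacts disappear during the whole sequence. The last grid has no contact, so at most $4dN$ contacts appear.

Now consider a merge on one variable and a candidate $\{R,R'\}$ of the other. The parts $R,R'$ do not change, and the sum in formula 2 is the sum of $\delta$ over the contacts across $\{R,R'\}$. The key can thus change only if one of these contacts appears or disappears. In any grid, a contact lies across exactly one candidate. There are therefore at most $8dN$ such key changes. □

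### 4.4 Overall algorithmic complexity

**Theorem 1.** *In the model of section 2.3, for every additive criterion and every initial grid as in Definition 1, GBUM can be implemented with $O(N)$ memory and in $O(dN\log N)$ time. The time is thus*

- *$O(N\log N)$ for two numerical variables,*
- *$O(N\sqrt N\log N)$ when one or both variables are categorical, with at most $\sqrt N$ initial groups per categorical variable.*

*The same bounds hold if best merges are performed until a single cell remains.*

*Proof.* By section 4.1 and Proposition 1, the structure represents the current grid before each step. By Property 1, each step selects a best merge and applies the stopping test correctly.

Initialization takes $O(N\log N+dN)$ time. In Merge$(P,Q)$, line 2 is executed at most $w(P)$ times. By Property 2, the call takes $O(d+d\,w(P))$ time, including the inspection of the marked candidates but excluding the scan and the heap operations. Over all merges, this is $O(dN+dW)$. The scans add $O(W)$ by Lemma 2. Each heap operation takes $O(\log N)$ time, so the heaps add $O(dN\log N)$ by Lemma 3. By Lemma 1, the total is $O(dN\log N)$.

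At any time there are at most $N$ non-empty entries, $2N$ parts and $2N$ candidates. Each occupies $O(1)$ memory and belongs to $O(1)$ lists. □

## 5 Relation to the original analysis

This section discusses three points of [Bou08, Chapter 2]. The algorithms and statements cited from that chapter keep their original numbers.

### 5.1 Reevaluation of adjacent merges

After a merge, the original implementation reevaluates both candidates that contain the merged interval. Each reevaluation scans the part with fewer non-empty cells. Lemma 2 of that chapter bounds the total by $O(N\log N)$ through a doubling argument. However, a reevaluated merge need not be performed, so the scanned part need not grow. The following example shows that these scans can take quadratic time.

Let $N=3m$ with $m\ge2$. Take instances of class 1 at $(0,j)$ and of class 2 at $(1,j)$, for $1\le j\le m$. Add instances of class 2 at $(i,1)$, for $2\le i\le m+1$. Let $c^{(P)}(P)=-|P|^2$ if $P$ has no instance of class 1, and let all other terms of the criterion be zero. Start from the finest grid, and call $A$ and $B$ the intervals of $X_1$ that contain $0$ and $1$.

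The only improving merges join two intervals of $X_1$ of pure class 2. For sizes $a$ and $b$, they lower the cost by $2ab$. Hence GBUM makes $B$ absorb the $m$ singletons one after another. Each time, $\{A,B\}$ is reevaluated, and both parts have $m$ non-empty cells. These scans visit $m^2=N^2/9$ cells.

Algorithm 3 avoids this by scanning a candidate only at its creation and correcting its sum afterwards. The bounds announced in [Bou08] are therefore valid for this implementation.

### 5.2 Two categorical variables

When both variables are categorical, with at most $\sqrt N$ groups each, the heaps can be dropped. There are fewer than $2\sqrt N$ merges. Each moves at most $\sqrt N$ entries, at a cost of $O(\sqrt N)$ per entry, and a best merge is found by reading all $O(N)$ keys. With the initialization, the time is $O(N\sqrt N)$. The lower bound of order $N\sqrt N\log N$ in Proposition 6 of that chapter thus concerns its sorted lists, and not the heuristic itself.

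### 5.3 Post-optimization

The last sentence of Theorem 1 covers the *exhaustive merge* stage of [Bou08]: record the merges with their cost variations, then replay the best prefix.

The hill-climbing stage and the meta-heuristic of [Bou08] continue as long as they find improvements. No worst-case bound on their number of rounds is proved there, and we claim none. Theorem 1 applies to each of their calls to GBUM.

## 6 Summary

We have proved the time and memory bounds of the greedy merge heuristic for additive criteria, in the unit-cost model and with at most $\sqrt N$ initial groups per categorical variable. One argument covers the numerical, categorical and mixed cases.

The proof consists of three counts. An instance is moved at most $\log_2N$ times per variable. An interval pays for at most two scans. A collision destroys at most $4d$ contacts. Together they give $O(dN\log N)$ time, with $O(N)$ memory.
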